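# Zero Forcing Determines How Many Weights Close the Amortization Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized variational inference replaces $n$ local parameters by the weights of an inference network. In a latent graphical model, the network can also be shown a neighborhood of each observation. We ask how many weights it then needs to attain the unamortized optimum. For pairwise models on locally tree-like graphs of bounded degree, we determine the answer per observation in the limit of large neighborhoods. It is a variant of the zero forcing number and does not depend on the couplings. On random $d$-regular graphs, amortization saves only a fraction $\Theta(\log d/d)$ of the parameters, however large the fixed radius, even with a structured variational family. On chains and lattices, radius $r$ brings the count down to $\Theta(n/r)$.

## 1 INTRODUCTION

Variational inference fits separate parameters to every latent variable. Amortized inference computes them from the data with one network, and the resulting loss is the amortization gap (Cremer et al., 2018). For latent variables coupled through a graph, Fan et al. (2026) propose amortized structural variational inference (ASVI). Their network reads a neighborhood of each vertex and outputs either a mean-field factor or a conditional distribution. The method has two resources, the neighborhood and the weights.

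*How many weights does a neighborhood save?* The gap of Fan et al. is minimized over the weights after the data are observed. A network with $n$ weights can therefore close it by storing the $n$ optimal means. One might expect large neighborhoods to make almost all of this storage unnecessary, at least when correlations decay quickly. We show that the answer is governed by the graph, and that on a typical regular graph the expectation is false.

Earlier lower bounds do not address this count. Margossian and Blei (2024) characterize the models whose gap can be closed on every dataset. Their counterexample for hidden Markov models uses tied observations, which have probability zero. Bayer et al. (2021) show that hiding observations from a fixed network creates a gap on average over datasets. Young (2026) bounds the gap caused by aggregation in neural processes. Corollary 1 of Fan et al. asserts a vanishing gap on a chain with a sublinear network. Its proof approximates the prior transition, whereas the posterior transition depends on later observations, and we do not use it.

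A second line of work concerns ranks. For Gaussian models our question is a minimum rank completion problem, of the kind met in matrix rigidity (Valiant, 1977) and index coding (Bar-Yossef et al., 2011). Triangular and banded patterns are classical (see Woerdeman, 2006), and arguments of that type settle chains. On an expander they give bounds that decay exponentially in the radius, because they need two large sets that are far apart. Zero forcing (Burgarth and Giovannetti, 2007; AIM Group, 2008) is a standard upper bound on nullity, which can be far from tight (Kalinowski et al., 2019). Here a version of it gives both bounds.

We make three contributions.

1. We prove a lower bound on the number of weights whose leading term does not depend on the radius. It covers all piecewise analytic architectures, and both mean-field and structured families.
2. On locally tree-like graphs we obtain matching asymptotic bounds. An optimal network stores the means at selected vertices and propagates them.
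3. We evaluate the count for chains, lattices and random regular graphs. Two sequences of cubic graphs with the same local limit can need $\Theta(n/r)$ and $\Theta(n)$ weights.

Section 2 sets up the problem, Section 3 states the general results, and Section 4 treats the examples. The proofs are in the supplement.

## 2 AMORTIZED INFERENCE ON A LATENT GRAPH

Let $G=(V,E)$ have $n$ vertices and degrees at most $d$, where $d\ge3$. Write $B_r(v)$ for the ball of radius $r$ about $v$. We consider the model

$$p(dZ^n)\propto \exp\Big(-\sum_{ij\in E}\Omega_{ij}Z_iZ_j\Big)\prod_i\nu_i(dZ_i),\qquad X_i\mid Z^n\overset{\rm ind}{\sim}\mathcal N(Z_i,1),\tag{1}$$

with $\Omega_{ij}\ne0$ on every edge. We allow two cases.

- In the *Gaussian model*, $\nu_i(dz)=e^{-\Omega_{ii}z^2/2}dz$ and the precision matrix $\Omega$ is positive definite.
- In the *bounded model*, each $\nu_i$ is a compactly supported probability measure other than a point mass. This includes Ising models at every temperature.

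As in Definition 1 of Fan et al., the global parameters are held at their true values.

A *network of radius $r$ with $P$ weights* is a collection of maps $\gamma_i(\omega,X_{C_i})$, where $C_i=B_r(i)$ and $\omega\in\mathbb R^P$. Every vertex may use every weight. The outputs parameterize one of two families.

The neighborhood-aware family $\mathcal Q_{\rm AN}$ consists of products of factors $q_i(dz)\propto e^{hz-z^2/2}\nu_i(dz)$, which is the form of every optimal mean-field factor. The network outputs the mean $b_i$ of $q_i$.

For the Gaussian model we also consider the structured family $\mathcal Q_{\rm AS}$. Fix any ordering of $V$ and sets $\mathrm{pa}(i)$ of earlier neighbors, and let

$$q(Z^n)=\prod_i\mathcal N\Big(Z_i;\ b_i+\sum_{j\in \mathrm{pa}(i)}A_{ij}Z_j,\ \sigma_i^2\Big),\qquad (b_i,A_{i\cdot},\sigma_i)=\gamma_i(\omega,X_{C_i}).$$

The *depth* $H$ of the family is the length of its longest chain of ancestors. For $\mathcal Q_{\rm AN}$ we set $\mathrm{pa}(i)=\emptyset$ and $H=0$.

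Some regularity is needed, since an arbitrary map could read the whole dataset from the digits of one weight. We require each $\gamma_i$ to be *piecewise analytic*: its graph is covered by the graphs of countably many real-analytic maps on open sets. This class is closed under composition. It contains networks built from ReLU, threshold, sigmoid and attention units, with no bound on their size or on the magnitude of their weights.

Allowing $\gamma_i$ to depend on the label $i$ only strengthens our lower bounds. In the upper bounds, labels can be replaced by one extra integer weight that indexes disjoint rational intervals containing $X_1,\dots,X_n$.

## 3 THEORETICAL RESULTS

We compare a statistical quantity with a combinatorial one.

**Definition 1** *A network closes the gap at $X^n$ if some $\omega$ attains the minimum of $D_{\rm KL}(q\,\|\,p(Z^n\mid X^n))$ over the corresponding unamortized family. Let $P(r)$ be the least number of weights in a network of radius $r$ that closes the gap with positive probability.*

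A network with fewer than $P(r)$ weights thus fails on almost every dataset. All networks in our upper bounds succeed on almost every dataset.

**Definition 2** *Start from a set of marked vertices, called seeds, and allow two moves.*

- *Force: a marked vertex with exactly one unmarked neighbor marks that neighbor.*
- *Fill: a component of the unmarked subgraph that is a tree becomes marked.*

*Let $z(G)$ be the least number of seeds from which all of $V$ can be marked. Let $z_t(G)$ be the least number from which this takes at most $t$ rounds, where a round performs all available forces and all available fills of at most $t$ vertices.*

Forces alone give the usual zero forcing number. Let $n_g$ be the number of vertices that lie on a cycle shorter than $g$.

**Theorem 1** *Consider model (1) with either family. For integers $r\ge0$ and $g\ge3$, put $\varepsilon=d^{r+2}(n/g+n_g)$.*

*(i) Whatever the depth of the family, $P(r)\ge z(G)-\varepsilon$.*

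*(ii) For every integer $K\ge2$ there is $t=t(d,r,K,H)$ such that $P(r)\ge z_t(G)-\varepsilon-n/K$.*

*(iii) If $t\ge1$ and $r\ge(t+1)^2$, then $P(r)\le z_t(G)$.*

Part (iii) is the easy direction. Each move corresponds to solving a few stationarity equations, so it suffices to store the means at the seeds. The lower bounds are harder because a weight may be an arbitrary function of the whole dataset and may be reused at every vertex. They show that this freedom gains almost nothing when short cycles are rare. They also hold if parents are allowed anywhere in $B_{r+1}(i)$.

**Corollary 1** *Let $G_n$ have bounded degrees and satisfy $n_g=o(n)$ for every fixed $g$. For any models (1) on these graphs, and for $\mathcal Q_{\rm AN}$ or structured families of bounded depth,*

$$\lim_{r\to\infty}\limsup_{n\to\infty}\frac{P(r)}n=\lim_{t\to\infty}\limsup_{n\to\infty}\frac{z_t(G_n)}n .$$

The right side involves only the graphs. A weakly coupled Gaussian field and a low-temperature spin glass need the same number of weights per observation.

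For the Gaussian model and $\mathcal Q_{\rm AN}$, Lemma B.1 identifies $P(r)$ with the least rank of $(I+\Omega)^{-1}-L$ over matrices $L$ that vanish between vertices at distance greater than $r$. Corollary 1 therefore also determines how far the inverse of a sparse positive definite matrix is, in rank, from a local matrix.

The lower bound has three steps.

1. Differentiation replaces the weights by $P$ linear functionals of the means.
2. These are replaced by at most $P+\varepsilon$ functionals of bounded support. The dimension count is related to Friedman's (2011) theorem on generically twisted pullbacks of a fixed sheaf to covers of large girth. We need a bound that is uniform over all real coefficients. We get it from the scaling method of Barthe (1998), Forster (2002) and Bennett et al. (2008).
3. The local functionals are traded for seeds, one for one. This step is in the spirit of Stallings (1983) foldings.

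## 4 EXAMPLES

### 4.1 AR(1) model

Let $G$ be a path and $\mathrm{pa}(i)=\{i-1\}$. This is the state-space family of Fan et al. In the Gaussian model, closing the gap means recovering the exact posterior.

**Proposition 1** *For $n>r+1$, $\displaystyle P(r)=\Big\lceil\frac{n-r-1}{2r+2}\Big\rceil$.*

A network that reads only $X_i$ needs about $n/2$ weights. With $C_i=\{i-1,i,i+1\}$ it needs about $n/4$.

### 4.2 Lattices and layered graphs

A *layered graph* has vertex set $\{1,\dots,w\}\times\mathbb Z_\ell$ with $\ell\ge3$, all edges $(a,j)\sim(a,j+1)$, and arbitrary further edges within layers. Tori of every dimension are layered.

**Proposition 2** *For $\mathcal Q_{\rm AN}$ on a layered graph,*

$$2w\Big\lfloor\frac{\ell}{2r+4}\Big\rfloor\le P(r)\le 2w\Big\lceil\frac{\ell}{\lfloor r/2\rfloor+2}\Big\rceil .$$

Thus $P(r)=\Theta(n/r)$ for $r\ge1$ and $\ell\ge2r+4$.

### 4.3 Random regular graphs

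**Corollary 2** *Fix $d\ge3$ and let $G$ be a uniformly random $d$-regular graph. There is $c_d>0$ such that, for every fixed $r$, with probability tending to one, all models and families of Section 2 satisfy*

$$P(r)\ge \max\Big\{c_d,\ 1-\frac{8\log d}{d}\Big\}\,n-o(n).$$

*For $r\ge4$ they also satisfy $P(r)\le\big(1-(2-o_d(1))\frac{\log d}{d}\big)n$.*

For large $d$, radius four already achieves the largest possible saving up to a constant factor.

Local structure does not decide which behavior occurs. Put an independent random perfect matching in each layer of a layered graph, and let $w,\ell\to\infty$. The resulting cubic graphs converge locally to the 3-regular tree, as random cubic graphs do. The former need $\Theta(n/r)$ weights, while the latter need at least $(c_3-o(1))n$.

## 5 CONCLUSION & DISCUSSION

On locally tree-like graphs, larger neighborhoods can replace almost all weights exactly when a sparse set of seeds marks the graph quickly. Random regular graphs have no such set, and passing to a structured family does not help.

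The results concern exact closure, the criterion of Margossian and Blei. For a continuous network with a compact weight set, having fewer than $P(r)$ weights makes the gap almost surely positive, but we give no bound on its size. On graphs of logarithmic girth, Theorem 1 is informative up to radius of order $\log\log n$. Bounds on the size of the gap, and for larger radii, remain open.

## References

AIM Minimum Rank–Special Graphs Work Group (2008). Zero forcing sets and the minimum rank of graphs. *Linear Algebra Appl.*, 428.

Barioli, F. et al. (2013). Parameters related to tree-width, zero forcing, and maximum nullity of a graph. *J. Graph Theory*, 72.

Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 134.

Bar-Yossef, Z., Birk, Y., Jayram, T. S., and Kol, T. (2011). Index coding with side information. *IEEE Trans. Inf. Theory*, 57.

Bayer, J., Soelch, M., Mirchev, A., Kayalibay, B., and van der Smagt, P. (2021). Mind the gap when conditioning amortised inference in sequential latent-variable models. *ICLR*.

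Bennett, J., Carbery, A., Christ, M., and Tao, T. (2008). The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geom. Funct. Anal.*, 17.

Bierstone, E. and Milman, P. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67.

Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European J. Combin.*, 9.

Burgarth, D. and Giovannetti, V. (2007). Full control by locally induced relaxation. *Phys. Rev. Lett.*, 99.

Cohn, P. M. (1985). *Free Rings and Their Relations*. Academic Press.

Cremer, C., Li, X., and Duvenaud, D. (2018). Inference suboptimality in variational autoencoders. *ICML*.

Fan, S., Padilla Madrid, C. M., Yang, Y., and Lin, L. (2026). Amortized structural variational inference. *AISTATS*.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65.

Friedman, J. (2011). Sheaves on graphs and their homological invariants. arXiv:1104.2665.

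Frieze, A. and Łuczak, T. (1992). On the independence and chromatic numbers of random regular graphs. *J. Combin. Theory Ser. B*, 54.

Kalinowski, T., Kamčev, N., and Sudakov, B. (2019). The zero forcing number of graphs. *SIAM J. Discrete Math.*, 33.

Margossian, C. C. and Blei, D. M. (2024). Amortized variational inference: when and why? *UAI*.

Stallings, J. (1983). Topology of finite graphs. *Invent. Math.*, 71.

Valiant, L. (1977). Graph-theoretic arguments in low-level complexity. *MFCS*.

Woerdeman, H. J. (2006). A matrix and its inverse: revisiting minimal rank completions. arXiv:math/0608130.

Wormald, N. (1999). Models of random regular graphs. *Surveys in Combinatorics*.

Young, R. (2026). Three costs of amortizing Gaussian process inference with neural processes. arXiv:2605.21798.

# Supplementary Materials

Write $\delta_v$ for the coordinate vectors of $\mathbb R^V$, $\mathbb R^B$ for the vectors supported in $B$, and $\langle\cdot\rangle$ for linear span. For a subspace $U$, put $U(B)=U\cap\mathbb R^B$.

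The moves are monotone. If a move marks a set, then from any larger marked set the rest of that set can be marked by simultaneous moves of no larger size. In particular, seeds placed during a sequence of moves may be placed at the start instead.

## A The Unamortized Optimum

Let $\kappa_i(h)=\log\int e^{hz-z^2/2}\nu_i(dz)$, with convex conjugate $\kappa_i^*$. The derivative $\kappa_i'$ is an analytic diffeomorphism onto an open interval. Call its inverse $h_i$. Up to a term depending only on $X=X^n$, the mean-field objective at means $m$ is $\mathcal F(m)-X^\top m$, where

$$\mathcal F(m)=\sum_i\kappa_i^*(m_i)+\sum_{ij\in E}\Omega_{ij}m_im_j.$$

The minimum is attained at an interior point. In the Gaussian model the objective is a positive definite quadratic. In the bounded model $h_i$ diverges at both endpoints, while the other terms have bounded derivatives. A minimizer satisfies $X=\nabla\mathcal F(m)$, that is,

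$$X_i=h_i(m_i)+\sum_{j\sim i}\Omega_{ij}m_j.\tag{2}$$

Call $X$ *regular* if the minimizer is unique and $J=\nabla^2\mathcal F(m)$ is positive definite. Almost every $X$ is regular. Indeed, minimizers are subgradients of the finite convex function $\mathcal F^*$, which is differentiable almost everywhere, and Sard's theorem for $\nabla\mathcal F$ excludes singular Hessians. At a regular $X$, the column $J_x$ has support exactly $B_1(x)$. The law of $X$ has the same null sets as Lebesgue measure.

In the Gaussian model, $J=I+\Omega$ and $m$ is the posterior mean. The objective of a Gaussian $q$ with mean $\mu$ is $\frac12(\mu-m)^\top J(\mu-m)$ plus a function of the covariance alone. That function has compact sublevel sets, and the structured covariances form a closed subset of the positive definite cone. Hence optimal coefficients $A^*,\sigma^*$ exist and can be chosen independently of $X$, and every optimum has mean $m$.

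In both families, closing the gap at a regular $X$ therefore requires

$$m_i=b_i+\sum_{j\in\mathrm{pa}(i)}A_{ij}m_j\quad\text{for all } i.\tag{3}$$

## B Proof of Theorem 1

**Upper bound.** Store $m_v$ at each seed $v$. When $x$ forces $u$, equation (2) at $x$ determines $m_u$.

When a tree is filled, minimize the objective over its means, with the known neighboring means held fixed. For regular $X$ this minimizer is unique and nondegenerate, and it agrees with $m$. By the implicit function theorem, nondegenerate critical points lie on countably many analytic branches. Both operations are thus piecewise analytic, with a constant output assigned wherever they are undefined.

Each round enlarges the radius of the data used by at most $t+1$. Computing $b_i=m_i-\sum_jA^*_{ij}m_j$ adds one more. Since $t(t+1)+1\le(t+1)^2$, part (iii) follows.

**Lower bounds.** Put $\rho=r+1$ and $\beta=d^{\rho+1}\ge\max_v|B_\rho(v)|$. If $g\le\beta$, the bounds are vacuous. Otherwise $g>4\rho$. Lemma B.1 provides $J$, $U$ and vectors $a_v$ satisfying (4) below, with $\dim U\le P(r)$.

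Let $V_0$ be the set of vertices on cycles shorter than $g$. Let $V_1$ be the set of other vertices within distance $\rho$ of $V_0$, so that $|V_0|+|V_1|\le\beta n_g$. Pass to $G'=G-V_0$ and the corresponding principal submatrix of $J$. Replace $U$ by $U(V\setminus V_0)+\mathbb R^{V_1}$, and remove the parents of each $v\in V_1$, so that $a_v=\delta_v$. Relation (4) persists, because at any other vertex it involves only vectors supported in a ball that avoids $V_0$.

On $G'$, Lemma B.3 gives a list of at most $P(r)+|V_1|+\beta n/g$ local vectors. Lemma B.5 bounds $z(G')$ by this number, and $z_t(G')$ by this number plus $n/K$. Seeding $V_0$ as well proves (i) and (ii). ∎

**Lemma B.1** *Suppose a network with $P$ weights closes the gap with positive probability. Then there are a positive definite $J$ with $\operatorname{supp}J_x=B_1(x)$, optimal coefficients $A$, and a subspace $U$ with $\dim U\le P$, such that*

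$$a_v:=\delta_v-\sum_{j\in\mathrm{pa}(v)}A_{vj}\delta_j\ \in\ U+\langle J_x:x\in B_r(v)\rangle\quad\text{for all }v.\tag{4}$$

*Proof.* Choose an analytic branch of every $\gamma_i$ and substitute $X=\nabla\mathcal F(m)$. Then (3) is a system of analytic equations in $(\omega,m)$. The zero set of a real-analytic map is a countable union of analytic submanifolds (see Bierstone and Milman, 1988). So countably many manifolds, each satisfying one such system, contain all pairs $(\omega,m)$ that close the gap at regular data.

The vectors $m$ in these pairs do not form a null set, since $\nabla\mathcal F$ maps null sets to null sets. By Sard's theorem, one of these pairs is a point at which one of the manifolds projects submersively onto $m$. Near it there is a smooth section $\omega(m)$ along which (3) holds.

Differentiate (3) along this section. We find that $a_v$ is a combination of the gradients of $b_v$ and the $A_{vj}$. By the chain rule, these are combinations of the gradients of $\omega_1,\dots,\omega_P$ and of $X_x$ for $x\in B_r(v)$. The gradient of $X_x$ is $J_x$. Take $U=\langle\nabla\omega_1,\dots,\nabla\omega_P\rangle$. ∎

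The next lemma is a form of the scaling principle credited in Section 3.

**Lemma B.2** *Let $W_e$ be finitely many subspaces of $W=\mathbb R^k$. Suppose an integer $g$ satisfies $\sum_e\dim(L\cap W_e)<g\dim L$ for every nonzero subspace $L$. Then $W$ has an inner product in which the orthogonal projections $\Pi_e$ onto $W_e$ satisfy $\sum_e|\Pi_ex|^2\le g|x|^2$.*

*Proof.* Let the columns of $Q_e$ be a basis of $W_e$. We minimize

$$\varphi(\Sigma)=\sum_e\log\det(Q_e^\top\Sigma Q_e)-g\log\det\Sigma\qquad\text{over }0\prec\Sigma\preceq I.$$

Take a minimizing sequence with eigenvalues $\alpha_1\le\dots\le\alpha_k\le1$ whose orthonormal eigenvectors converge to $\xi_1,\dots,\xi_k$. Put $L_j=\langle\xi_1,\dots,\xi_j\rangle$, and let $I_e$ be the set of $j$ at which $\dim(L_j\cap W_e)$ increases.

In the basis $\xi$, the minor of $Q_e$ on the rows $I_e$ is nonzero, since a suitable basis of $W_e$ makes it triangular. By the Cauchy–Binet formula, eventually $\det(Q_e^\top\Sigma Q_e)\ge c\prod_{j\in I_e}\alpha_j$ for a fixed $c>0$.

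Let $c_j=g-|\{e:j\in I_e\}|$. By hypothesis, every partial sum $c_1+\dots+c_j$ is at least one. Summation by parts gives

$$\varphi\ge\sum_jc_j\log(1/\alpha_j)-O(1)\ge\log(1/\alpha_1)-O(1).$$

So $\alpha_1$ stays away from zero, and a minimizer $\Sigma$ exists. Use the inner product $x^\top\Sigma y$. The direction $-\Sigma xx^\top\Sigma$ is feasible, and the derivative of $\varphi$ along it is $g|x|^2-\sum_e|\Pi_ex|^2$. This derivative must be nonnegative. ∎

**Lemma B.3** *Suppose $G$ has girth at least $g>4\rho$, and let $U\subset\mathbb R^V$ be any subspace. There is a list $\Phi$ of at most $\dim U+\beta n/g$ nonzero vectors such that each $U(B_\rho(v))$ lies in the span of the members supported in $B_\rho(v)$. Each member has a center $v$ and is supported in $B_\rho(v)$. The number of members per center is bounded in terms of $d$ and $\rho$.*

*Proof.* For $e=xy$ put $B_t(e)=B_t(x)\cap B_t(y)$. Every ball of radius $\rho$ induces a tree. Counting its vertices minus its edges and summing over balls gives

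$$\sum_v|B_\rho(v)|-\sum_e|B_\rho(e)|=n.\tag{5}$$

**Step 1: Enlarging $U$.** For $U'\supset U$, let $W_v$ and $W_e$ be the images of $\mathbb R^{B_\rho(v)}$ and $\mathbb R^{B_\rho(e)}$ in $W=\mathbb R^V/U'$. Put $N=\sum_e\dim W_e$. Among the minimizers of $g\dim U'+N$, choose $U'$ of largest dimension. Comparison with $U$, using (5), gives

$$\dim U'+N/g\le\dim U+\beta n/g.\tag{6}$$

Enlarging $U'$ by a nonzero $L\subset W$ changes the objective by $g\dim L-\sum_e\dim(L\cap W_e)$, which must be positive. We may therefore give $W$ the inner product $(\cdot,\cdot)$ of Lemma B.2.

**Step 2: Counting circulations.** Orient the edges, and let $\partial:\bigoplus_eW_e\to\bigoplus_vW_v$ record inflow minus outflow. A real circulation $c$ decomposes into cycle flows without cancellation, so $|c_e|\le g^{-1}\sum_f|c_f|$. For $y\in\ker\partial$, apply this to $c_f=(y_e,y_f)$:

$$|y_e|^2\le\frac1g\sum_f|\Pi_fy_e|\,|y_f|\le g^{-1/2}\,|y_e|\,\|y\|,\qquad \|y\|^2=\sum_f|y_f|^2.$$

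Thus $|y_e|^2\le\|y\|^2/g$. In orthonormal bases of the $W_e$, every diagonal entry of the orthogonal projection onto $\ker\partial$ is therefore at most $1/g$. Taking the trace gives $\dim\ker\partial\le N/g$.

The summation map $\bigoplus_vW_v\to W$ is onto and vanishes on the image of $\partial$. Hence $\sum_v\dim W_v-N\ge\dim W-N/g$. Put

$$u_t(v)=\dim U'(B_t(v)),\quad u_t(e)=\dim U'(B_t(e)),\quad \chi_t=\sum_vu_t(v)-\sum_eu_t(e).$$

By (5), $\sum_v\dim W_v-N=n-\chi_\rho$. With (6), this yields $\chi_\rho\le\dim U+\beta n/g$.

**Step 3: Building the list.** We add vectors in order of increasing support, as in Cohn's (1985) weak algorithm. We show by induction on $t\le\rho$ that a list of $\chi_t$ vectors spans every $U'(B_t(v))$ by members supported there. For $t=0$, take the coordinate vectors that lie in $U'$.

For the inductive step, first consider an edge $e=xy$. The spaces $U'(B_{t-1}(x))$ and $U'(B_{t-1}(y))$ lie in $U'(B_t(e))$ and meet in $U'(B_{t-1}(e))$. Spanning $U'(B_t(e))$ takes

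$$u_t(e)-u_{t-1}(x)-u_{t-1}(y)+u_{t-1}(e)$$

new vectors, which we center at $x$.

Next consider a vertex $v$. The sets $B_t(e)$ with $e\ni v$ contain $B_{t-1}(v)$ and are disjoint outside it. So the spaces $U'(B_t(e))$ are independent modulo $U'(B_{t-1}(v))$. Spanning $U'(B_t(v))$ takes

$$u_t(v)-u_{t-1}(v)-\sum_{e\ni v}\big(u_t(e)-u_{t-1}(v)\big)$$

further vectors, centered at $v$. Each of these counts is at most $\beta$, and their sum over all edges and vertices is $\chi_t-\chi_{t-1}$. ∎

It remains to trade the list for seeds. Put $S_x=\mathbb R^{B_1(x)}$ and $S_e=\mathbb R^e$. A *state* consists of:

- a marked set $Y$;
- a set $F$ of edges with both ends unmarked, each carrying a vector $\lambda_e$ with support exactly $e$;
- subspaces $M_x\subset S_x$ that contain $M_x^0=\langle J_x\rangle+\mathbb R^{Y\cap B_1(x)}$ and all $\lambda_e$ with $x\in e\in F$.

The potential of a state is

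$$\Psi=\sum_x(\dim M_x-\dim M_x^0)-|F|.$$

A *cluster* is a component of the graph $(V\setminus Y,F)$. To *absorb* a cluster $\Gamma$, add it to $Y$, delete its edge set $F_\Gamma$ from $F$, and add $\mathbb R^{\Gamma\cap B_1(x)}$ to each $M_x$.

**Lemma B.4** *Suppose absorbing $\Gamma$ lowers $\Psi$ by $\Delta$. Then $\Gamma$ can be marked from $Y$ using at most $\Delta+1$ seeds and moves that mark only vertices of $\Gamma$. If $\delta_u\in M_y$ for some $u\in\Gamma$ and $y\in V$, then $\Delta$ seeds suffice.*

*Proof.* Delete the coordinates in $Y$ from all vectors. Then $\Delta=\sum_x\Delta_x-|F_\Gamma|$, where

$$\Delta_x=\dim\big(M_x\cap(\langle J_x\rangle+\mathbb R^\Gamma)\big)-\dim\langle J_x\rangle\ge0.$$

For $x\in\Gamma$, let $\Lambda_x$ be the span of the $\lambda_e$ at $x$. It has dimension $\deg_F(x)$ and contains no coordinate vector. Call $x$ *open* if $J_x\notin\Lambda_x$. A vertex of $\Gamma$ that is not open is joined by $F$ to all its unmarked neighbors.

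Let $s$ be the number of open vertices, and let $k=|F_\Gamma|-|\Gamma|+1$. For $x\in\Gamma$ we have $\Delta_x\ge\deg_F(x)-1+\mathbf 1\{x\text{ open}\}$. Summing gives

$$\Delta\ge k+s-1.\tag{7}$$

Also $k+s\ge1$. Otherwise the $J_x$ with $x\in\Gamma$ would lie in the span of $|\Gamma|-1$ vectors, although $J_{\Gamma\Gamma}$ is nonsingular.

Choose a spanning tree of the cluster. The *standard seeds* are the open vertices, together with one endpoint of each of the $k$ edges of $F_\Gamma$ outside this tree. Once they are marked, the rest of $\Gamma$ consists of tree components of the unmarked graph, which can be filled. This proves the first claim.

It also proves the second claim unless (7) is an equality. Assume equality. Then $\delta_u\in\Lambda_y+\langle J_y\rangle$ if $y\in\Gamma$, and $\delta_u\in\langle J_y\rangle$ if $y\notin\Gamma$. We save one seed in each case.

**Case $y\in\Gamma$.** Since $\delta_u\notin\Lambda_y$, the vertex $y$ is open and $J_y\in\Lambda_y+\langle\delta_u\rangle$. So the only unmarked neighbor of $y$ that can fail to be joined to it by $F$ is $u$. If that happens, $u$ is itself open and is seeded. The fills therefore remain legal when $y$ is dropped from the list of open vertices.

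**Case $y\notin\Gamma$.** Since $J_{yy}\neq0$, the vertex $y$ is marked and $u$ is its only unmarked neighbor. Force $u$.

Take a shortest $F$-path $u=u_0,\dots,u_j$ to a vertex that is open or lies on an $F$-cycle. Such a vertex exists because $k+s\ge1$. Choose the standard seeds to include $u_j$, and place all of them except $u_j$.

For $i<j$, the vertex $u_i$ is not open and all its $F$-edges are bridges. Once $u_i$ is marked, fill the branches of the cluster at $u_i$ that do not meet the path. Then $u_i$ forces $u_{i+1}$. After $u_j$ has been marked in this way, fill the rest of $\Gamma$. ∎

**Lemma B.5** *Suppose $G$ has girth greater than $4\rho$. Let $J$, $U$ and $a_v$ satisfy (4), with $J$ positive definite and $\operatorname{supp}J_x=B_1(x)$. Let $\Phi$ be as in Lemma B.3. Then $z(G)\le|\Phi|$, and $z_t(G)\le|\Phi|+n/K$ for some $t=t(d,r,K,H)$.*

*Proof.* **Step 1: The budget.** Alongside a state, we maintain spaces $N_v\subset\mathbb R^{B_\rho(v)}$ and $N_{uv}\subset N_u\cap N_v$ such that

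$$N_v\cap S_v\subset M_v.\tag{8}$$

Initially $Y=F=\emptyset$, $N_v=M_v=\langle J_v\rangle$ and $N_e=0$. Put

$$\mathcal R=\sum_v\dim(N_v+S_v)-\sum_e\dim(N_e+S_e)-n.$$

We always have $\mathcal R\ge0$. To see this, consider the inflow-minus-outflow map $\bigoplus_e(N_e+S_e)\to\bigoplus_v(N_v+S_v)$. The $x$-coordinates of an element of its kernel form a circulation on the tree induced by $B_\rho(x)$, so the map is injective. Its image is killed by the summation map onto $\mathbb R^V$, which gives the inequality.

The *budget* is the number of seeds placed so far plus $\Psi+\mathcal R$. It starts at zero.

**Step 2: Three operations.** Each of the following preserves (8).

*Insert $\psi\in\mathbb R^{B_\rho(v)}$ at $v$.* Add $\psi$ to $N_v$, and add the new $N_v\cap S_v$ to $M_v$. Since $\dim(N_v+S_v)+\dim(N_v\cap S_v)=\dim N_v+\dim S_v$, the budget rises by at most one.

*Pass $\psi\in N_v\cap\mathbb R^{B_\rho(u)}$ along $e=vu$.* If $\psi\notin N_e+S_e$, add $\psi$ to $N_e$, which lowers $\mathcal R$ by one, and insert it at $u$.

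Otherwise write $\psi=\psi'+\lambda$ with $\psi'\in N_e$ and $\lambda\in S_e$. By (8), $\lambda\in M_v$. Add $\psi$ to $N_e$ and $N_u$. This leaves $\mathcal R$ unchanged and enlarges $N_u\cap S_u$ by $\langle\lambda\rangle$. We restore (8) as follows.

- If $\lambda$ is supported on marked vertices, or is a multiple of an existing $\lambda_e$, it already lies in $M_u$.
- If $u$ and $v$ are unmarked, $\lambda$ has support $e$, and $e\notin F$, add $e$ to $F$ with $\lambda_e=\lambda$ and add $\lambda$ to $M_u$. This does not raise $\Psi$.
- Otherwise, either $\lambda$ has exactly one nonzero unmarked coordinate, or $e\in F$ and $\lambda,\lambda_e$ span $S_e$. In both cases $M_v$ contains $\delta_w$ for an unmarked $w\in e$ whose cluster contains the unmarked support of $\lambda$. Absorb that cluster, using the second claim of Lemma B.4.

A pass thus never raises the budget.

*Settle $v$, given $\delta_v\in N_v$.* If $v$ is unmarked, absorb its cluster. By (8) and Lemma B.4, the budget does not rise.

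**Step 3: The schedule.** For $\psi\ne0$, the set $\{v:\operatorname{supp}\psi\subset B_\rho(v)\}$ is an intersection of balls of radius $\rho$. It is connected, because paths of length at most $2\rho$ between given vertices are unique. So once $\psi$ lies in one $N_v$, passes *spread* it over this whole set.

First insert each member of $\Phi$ at its center and spread it, and spread each $J_x$ from $x$. The element of $U$ in (4) is supported in $B_\rho(v)$, so now $a_v\in N_v$ for every $v$.

Then take the vertices in order of ancestral depth, settling $v$ and spreading $\delta_v$. This is allowed because $N_v$ already contains $a_v$ and the coordinate vectors of the parents of $v$.

At the end $Y=V$, so $\Psi=0$. The budget is at most $|\Phi|$ and $\mathcal R\ge0$. Hence at most $|\Phi|$ seeds were placed, which proves the bound on $z(G)$.

**Step 4: Bounding the rounds.** Run the same procedure, but absorb any cluster as soon as it has at least $K$ vertices. This happens at most $n/K$ times, and each time it raises the budget by at most one. All clusters now have fewer than $2K$ vertices.

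A *job* is the treatment of one member of $\Phi$, one $J_x$ or one $\delta_v$. The jobs fall into at most $H+2$ stages: the initial spreading, and one stage for each depth. Within a stage their order is arbitrary.

Put $R=2\rho+2K+2$. A job marks only vertices within distance $R$ of its center, and the legality of its moves depends only on marks within that distance. It makes at most $d^{R+1}$ moves.

Color the jobs of each stage so that jobs of one color have centers more than $2R$ apart. The number of colors is bounded in terms of $d,r,K$. Run the jobs color by color. With all seeds placed in advance, monotonicity shows that each color takes at most $d^{R+1}$ rounds, using fills of fewer than $2K$ vertices. This gives the required $t$. ∎

## C Proofs of the Corollaries

**Corollary 1.** Both outer limits exist by monotonicity. Theorem 1(iii) bounds the left side by the right side. For the converse, fix $r$ and $K$ in Theorem 1(ii), and let $n\to\infty$ and then $g\to\infty$. Since $z_t$ is nonincreasing in $t$, $\limsup_nP(r)/n$ is at least the right side minus $1/K$. Now let $K\to\infty$. ∎

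**Corollary 2.** For fixed $d$ and $g$, a random regular graph has $n_g=o(n)$ with probability tending to one (Wormald, 1999). By Theorem 1(i) it suffices to bound $z(G)$. We adapt the pathwidth bound for zero forcing (Barioli et al., 2013).

List the vertices in the order in which they are marked from an optimal seed set. Within a filled tree, list a centroid first and then the remaining subtrees one after another, recursively. The *boundary* of an initial segment consists of its vertices that have a neighbor outside it.

A completed force or fill does not enlarge the boundary. During a fill, the tree contributes at most $\log_2n+1$ boundary vertices. So every initial segment has boundary size at most $s=z(G)+\log_2n+1$.

With probability tending to one, every set of $\lfloor n/2\rfloor$ vertices has at least $c_d'n$ outgoing edges, for some $c_d'>0$ (Bollobás, 1988). Hence $s\ge c_d'n/d$.

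Next, if $s<n$, take the segment of length $\lceil(n+s)/2\rceil$. Its non-boundary vertices and its complement are disjoint sets of size at least $(n-s)/2-1$ with no edge between them.

We show that no such pair has size $k=\lceil pn\rceil$, where $p=4\log d/d$. In the configuration model, pair the half-edges of the first set one at a time. This takes at least $dk/2$ steps. Until the second set is hit, each step hits it with probability at least $p$. The expected number of pairs is therefore at most

$$(e/p)^{2k}e^{-pdk/2}=\Big(\frac{e}{4\log d}\Big)^{2k}\to0.$$

The configuration is simple with probability bounded away from zero (Wormald, 1999). It follows that $z(G)\ge(1-2p)n-o(n)$.

For the upper bound, seed the complement of a largest independent set and apply Theorem 1(iii) with $t=1$. The independence number is $(2+o_d(1))n\log d/d$ with probability tending to one (Frieze and Łuczak, 1992). ∎

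## D Proofs of the Propositions

**Proposition 1.** The posterior is a Gaussian Markov chain, so the optimal coefficients are unique. With $a_i$ as in (4) and $\tau_i=\sigma_i^{-2}$, we have $J=\sum_i\tau_ia_ia_i^\top$. Hence $J_n=\tau_na_n$ and

$$J_x=\tau_xa_x-\tau_{x+1}A_{x+1,x}\,a_{x+1}\qquad(x<n),\tag{9}$$

where both coefficients are nonzero. Consider the indices $i_k=1+k(2r+2)\le n-r-1$ with $k\ge0$. There are $\lceil(n-r-1)/(2r+2)\rceil$ of them.

By (4), $U$ contains a vector $a_{i_k}-\sum_{|x-i_k|\le r}c_xJ_x$ for each $k$. This vector is nonzero, because a nonzero combination of the vectors (9) involves at least two members of the basis $(a_j)$. It involves only indices $j\in[i_k-r,i_k+r+1]$. These intervals are disjoint, so the vectors are independent, which gives the lower bound.

For the upper bound, store the optimal offsets $b_{i_k+r+1}$. Since $b_i=a_i^\top m$ and $X_x=J_x^\top m$, equation (9) determines either of $b_x,b_{x+1}$ from the other and $X_x$. So vertex $i$ can recover $b_i$ from any stored $b_j$ with $i-r\le j\le i+r+1$. This covers all $i\le n-r-1$. The remaining vertices use $b_n=X_n/\tau_n$. ∎

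**Proposition 2.** For the upper bound, store the means on two consecutive layers in every $\lfloor r/2\rfloor+2$. Two known consecutive layers determine the next one through (2). Each such step enlarges the radius by at most two.

For the lower bound, assume $\ell\ge2r+4$. Let $B$ be the union of $\lfloor\ell/(2r+4)\rfloor$ pairs of consecutive layers, separated by runs of at least $2r+2$ other layers. Take $J$ and $U$ from Lemma B.1, and suppose that $f\perp U$ and $Jf\in\mathbb R^B$.

By (4), $f$ vanishes at distance greater than $r$ from $B$, and hence on two consecutive layers of every run. The equations $(Jf)_x=0$ for $x\notin B$ propagate this through the run and into the adjacent layer of $B$ on each side. Thus $f=0$.

So $U^\perp$ meets the $|B|$-dimensional space $J^{-1}\mathbb R^B$ trivially, and $\dim U\ge|B|$. ∎
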